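# One Missing Value Is Enough: The Complexity of Certain and Approximately Certain SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputing missing training values is wasted effort if one model is optimal, or nearly optimal, for every imputation. Zhen et al. call such models certain and approximately certain, and propose fast tests for them. We show that for support vector machines (SVMs), exact testing is intractable even when the entire dataset has a single missing value. With one missing value, the existence of a certain model is coNP-complete for every polynomial kernel of degree at least two. With one missing value confined to an interval, the existence of an approximately certain model is coNP-hard for the linear SVM. With one incomplete example and degree at least three, the existence of a certain model is complete for the universal theory of the reals. We also give a nondegeneracy condition under which checking takes polynomial time up to degree three, and show that it remains hard from degree four.

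## 1 Introduction

Users who train on incomplete data usually repair it first, at considerable cost. Zhen et al. [1] observed that this work is sometimes provably unnecessary. A *certain model* minimizes the training loss on every repair. An *approximately certain model* (ACM) comes within a given threshold of the minimum on every repair.

For SVMs, they propose two shortcuts. For polynomial kernels, they state a necessary and sufficient condition for a certain model that can be checked at the cost of one training run. For ACMs of linear SVMs, they state that it suffices to examine *edge repairs*, which put each missing value at an end of its interval. This would make the problem easy when few values are missing. They leave ACMs for kernel SVMs open.

However, the complete examples can hold a model in place while an incomplete example pushes against it. Whether they do so for every repair is a question about a polytope that may have exponentially many facets. We show that this defeats both shortcuts and that, unless P = NP, no polynomial-time test can replace them. Our contributions are as follows.

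- We identify *regular* datasets, on which the margin condition of [1] is exact, and classify the cost of checking it (Section 3).
- We prove that checking for a certain model is coNP-complete with **one missing value**, for every degree $\lambda\ge2$. With one incomplete example it is $\forall\mathbb R$-complete for every $\lambda\ge3$ (Section 4).
- We prove that checking for an ACM is coNP-hard for the **linear** SVM with one bounded missing value, where there are only two edge repairs. For $\lambda\ge 2$, the least ACM threshold cannot be approximated within any factor unless P = NP (Section 5).

**Table 1: Complexity of deciding whether a certain model exists.**

| Degree | One missing value | One incomplete example | Any dataset | Regular datasets |
|---|---|---|---|---|
| 1 | P | P | P | P |
| 2 | coNP-complete | coNP-complete | coNP-hard, in $\forall\mathbb R$ | P |
| 3 | coNP-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | P |
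| ≥ 4 | coNP-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |

## 2 Background

### 2.1 Support Vector Machines

**Models.** Fix a degree $\lambda\ge1$ and a rational $c\ge0$. Let $k(x,x')=(x\cdot x'+c)^\lambda$ and $\phi(x)=k(x,\cdot)$. Models are elements of the span $\mathcal H$ of the $\phi(x)$, with the inner product defined by $\langle f,\phi(x)\rangle=f(x)$. The linear SVM is the case $\lambda=1$, $c=0$.

If $c>0$, then $\mathcal H$ consists of all polynomials of degree at most $\lambda$. Our kernel lower bounds assume $c>0$. The case $c=0$ follows from $c=1$ by appending a feature equal to 1.

**Loss function.** The input consists of $n$ examples with rational features, labels $y_i=\pm1$, and a rational $C>0$. Writing $s_+=\max(s,0)$, the loss is
$$L(f,X)=\tfrac12\|f\|^2+C\sum_i(1-y_if(x_i))_+ .$$
As in the primal loss and margin conditions of [1], there is no separate intercept. The loss has a unique minimizer, and we denote its minimum by $\mathrm{OPT}(X)$.

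**Optimality.** The one-sided derivative of $L/C$ at $f$ in direction $u$ is
$$D(u)=\frac{\langle f,u\rangle}{C}-\sum_{y_if(x_i)<1}y_iu(x_i)+\sum_{y_if(x_i)=1}(-y_iu(x_i))_+ .$$
The model $f$ is optimal if and only if $D(u)\ge0$ for all $u$. Equivalently, $f=\sum_i\alpha_iy_i\phi(x_i)$ with multipliers $\alpha_i\in[0,C]$, where $\alpha_i=C$ if $y_if(x_i)<1$ and $\alpha_i=0$ if $y_if(x_i)>1$.

**Pins.** A *pin* of sign $y$ at $x$ consists of two copies of the example $(x,y)$ and one copy of $(x,-y)$. If $f(x)=y$, the pin contributes exactly $|u(x)|$ to $D(u)$.

### 2.2 Missing Values and Certain Models

A *repair* $X^r$ replaces each missing value by a real number. This number is unrestricted unless we specify an interval. Define the worst-case regret of $f$, and its minimum, by
$$g(f)=\sup_{X^r}\big[L(f,X^r)-\mathrm{OPT}(X^r)\big],\qquad e^*=\min_f g(f).$$

**Definition 1 ([1]).** A model $f$ is *certain* if $g(f)=0$. It is an *ACM* for threshold $e$ if $g(f)\le e$.

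We write $f^\diamond$ for the model trained on the complete examples only.

### 2.3 Complexity Tools

The class $\forall\mathbb R\supseteq\mathrm{coNP}$ consists of the problems that reduce in polynomial time to deciding universal sentences over the reals. We use four known results.

- **(T1)** Rational convex quadratic programs can be solved exactly in polynomial time [3].
- **(T2)** Deciding whether a rational quartic form is nonnegative is $\forall\mathbb R$-complete [4].
- **(T3)** Feasibility of polynomial sign conditions of fixed degree in a fixed number of variables is decidable in polynomial time [5].
- **(T4)** For fixed $j$ and fixed degree of $F$, solvability of $F(Q_1(t),\dots,Q_j(t))=0$ is decidable in polynomial time when the $Q_i$ are quadratic, in any number of variables [6].

Result (T4) covers any fixed number of quadratic equations and strict inequalities. We replace $Q>0$ by $Qs^2=1$, with a new variable $s$, and sum the squares of the equations.

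Checking for a certain model is always in $\forall\mathbb R$. By (T1), we can compute the optimum $f$ of one repair, which is the only candidate. The statement that $L(f,X^r)\le L(f',X^r)$ for all $f'$ and $X^r$ is universal.

Finally, let $G_m$ be the set of nonnegative integer vectors in $\mathbb R^m$ with coordinate sum at most $\lambda$. A polynomial $v$ of degree at most $\lambda$ satisfies Newton's formula $v(\xi)=\sum_{\gamma\in G_m}\Delta^\gamma v(0)\prod_i\binom{\xi_i}{\gamma_i}$, where $\Delta^\gamma$ denotes iterated forward differences. Hence
$$|v(\xi)|\le |G_m|\,2^\lambda(\|\xi\|_\infty+\lambda)^\lambda\max_{G_m}|v|. \tag{1}$$

## 3 Certain Models for Linear SVM and Regular Data

### 3.1 Conditions for Having Certain Models

Zhen et al. give a test for the linear SVM. We include a short independent argument, which also determines $e^*$.

**Proposition 3.1.** *Let $\lambda=1$ and let the missing values be unrestricted. Then $e^*=\mathrm{OPT}_{\rm col}-\mathrm{OPT}_{\rm row}$, where these are the optimal losses after deleting the incomplete features and the incomplete examples, respectively.*

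*Proof.* Every repair has $\mathrm{OPT}(X^r)\le Cn$. If $f$ has a nonzero weight on an incomplete feature, its loss is unbounded over repairs, so $g(f)=\infty$. The loss of any other $f$ is the same on all repairs, and its least value is $\mathrm{OPT}_{\rm col}$.

Clearly $\mathrm{OPT}(X^r)\ge\mathrm{OPT}_{\rm row}$. Conversely, approximate $f^\diamond$ by models whose weights are all nonzero. For each such model, some repair makes the hinge loss of every incomplete example zero. Thus $\inf_{X^r}\mathrm{OPT}(X^r)=\mathrm{OPT}_{\rm row}$. ∎

For kernels, Section 6.1 of [1] proposes the margin condition
$$y_if^\diamond(x_i^r)\ge1\quad\text{for every repair }x_i^r\text{ of every incomplete example.} \tag{2}$$
It is always sufficient. It is necessary under the following assumption.

**Definition 2.** Given two repairs, list each complete example once and both versions of each incomplete example. The dataset is *regular* if this list has a nonsingular kernel matrix for some pair of repairs.

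**Lemma 3.2.** *A regular dataset has a certain model if and only if (2) holds.*

*Proof.* If (2) holds, extend the multipliers of $f^\diamond$ by zeros. They prove that $f^\diamond$ is optimal on every repair.

Now let $f$ be certain. The determinant in Definition 2 is a nonzero polynomial in the repairing values, so it is nonzero for a dense set of pairs. For such a pair, subtract the two multiplier representations of $f$. Linear independence forces the multipliers of all incomplete examples to be zero. Hence $f=f^\diamond$, and (2) holds for these repairs. By continuity it holds for all repairs. ∎

### 3.2 Checking Certain Models

**Theorem 3.3.** *On regular datasets, checking for a certain model takes polynomial time if $\lambda\le3$, or if each example has a bounded number of missing values. For $\lambda\ge4$ it is $\forall\mathbb R$-complete, even with one incomplete example.*

*Proof.* For each incomplete example, (2) asks whether a polynomial of degree at most $\lambda$ in its missing values is nonnegative. With boundedly many variables, use (T3). If $\lambda\le3$, the cubic part must vanish, and what remains is a positive semidefiniteness test.

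For hardness, let $p$ be a quartic form on $\mathbb R^m$. We first write
$$1+p(t)=\sum_j y_j(\beta_j+a_j\cdot t)^\lambda$$
with $y_j=\pm1$ and rational $\beta_j,a_j$. The polynomials $(1+\gamma\cdot t)^\lambda$, $\gamma\in G_m$, span all polynomials of degree at most $\lambda$. Indeed, they are the kernel sections for $c=1$, and by (1) only zero is orthogonal to all of them. Moreover, $\Delta^{\lambda-1}s^\lambda=\lambda!\,s+\text{const}$, so every rational coefficient is a signed sum of $2^{\lambda-1}$ rational $\lambda$-th powers. This gives the representation in polynomial time.

For $T\ge1$, take complete examples $x_j=(a_j,\ \beta_j-c/T,\ \mathbf e_j)$ with labels $y_j$, where $\mathbf e_j$ is the $j$-th unit vector. Add the positive example $(t,T,0)$ with $t$ missing, and set $C=T^{-\lambda}$. Each $x_j$ has a private nonzero coordinate, and two distinct repairs have independent images under $\phi$. So the dataset is regular.

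Put $f=C\sum_jy_j\phi(x_j)$. The $x_j$ are bounded independently of $T$, so a value of $T$ with polynomially many bits gives $|f(x_j)|<1$ for all $j$. Then $f=f^\diamond$, with all multipliers equal to $C$. Since $f(t,T,0)=1+p(t/T)$, condition (2) holds exactly when $p\ge0$. Now apply (T2). ∎

With $d$ features, regularity fails as soon as $n>\binom{d+\lambda}{\lambda}$. For instance, the Water Potability dataset in [1] has 2620 examples, while its cubic feature space has dimension 220. We turn next to general datasets.

## 4 Certain Models for Polynomial Kernels

**Example 4.1.** Take one feature, $k(x,x')=(xx'+1)^2$ and $C=1$. Place four pins at each of $-1,0,1$, with signs $+,-,+$. Add a positive example whose feature $t$ is missing.

For $f(x)=2x^2-1$ we have $\langle f,u\rangle=u(-1)-3u(0)+u(1)$. The incomplete example contributes nothing to $D$ if $|t|>1$. If $|t|\le1$, Lagrange interpolation gives $|u(t)|\le|u(-1)|+|u(0)|+|u(1)|$. The pins outweigh both terms, so $D\ge0$ on every repair and $f$ is certain.

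Yet $f$ misclassifies the repair $t=0$, and it has support vectors that are nonzero on the incomplete feature. Thus neither (2) nor the condition in Section 6.2 of [1] is necessary.

### 4.1 Conditions for Having Certain Models

In Example 4.1 the pins absorb the push of the incomplete example. We now show that such absorption can express the following containment problem.

**Definition 3 (COVER).** The input is a rational polynomial map $q:\mathbb R^m\to\mathbb R^N$ of degree at most $\lambda$, together with vectors $b_1,\dots,b_J\in\mathbb Q^N$. The question is whether
$$z\cdot q(t)\le\sum_j|z\cdot b_j|\qquad\text{for all }z\in\mathbb R^N\text{ and all }\|t\|<1. \tag{3}$$

Geometrically, (3) says that $q$ maps the open unit ball into the zonotope $\sum_j[-b_j,b_j]$.

**Lemma 4.2.** *Let $\lambda\ge2$. From an instance of COVER, one can build in polynomial time a dataset and a value of $C$ for which a certain model exists if and only if (3) holds. The dataset has one incomplete example, with $m$ missing values. The equivalence also holds if these values are confined to $[-1,1]$.*

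*Proof.* The idea is to construct a set of anchor points such that any polynomial vanishing on them equals $z\cdot b_j$ at certain data points and $z\cdot q(t)$ on the repairs. Pins at the anchors then make all other directions too expensive.

Scale $q$ and the $b_j$ by a common factor so that the absolute values of all their coefficients sum to at most 1. Put $q_0(t)=\|t\|^2-1$ and $\hat q=(q_0,q)$.

**Anchors.** The features are $(t,\sigma,h,\xi)$, with $t\in\mathbb R^m$, $\sigma,h\in\mathbb R$ and $\xi\in\mathbb R^r$, where $r=N+1+|G_m|$. The coordinates of $\xi$ are $\xi_0,\dots,\xi_N$ and $\xi'_\gamma$ for $\gamma\in G_m$. Their unit vectors are $\mathbf e_i$ and $\mathbf e'_\gamma$. Vectors indexed by $1,\dots,N$ or by $0,\dots,N$ are padded with zeros. Define
$$x(t)=(t,0,0,0),\qquad p(\xi)=(0,1,0,\xi),$$
$$\ell_\gamma(s)=(1-s)\,x(\gamma)+s\,p\Big(\mathbf e'_\gamma+\frac{\hat q(\gamma)}{\lambda+1}\Big).$$
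The anchor set $A$ consists of

- (a) the points $(0,1,j,\xi)$ for $1\le j\le\lambda-1$ and $\xi\in G_r$;
- (b) the point $p(0)$ and the points $p(\mathbf e'_\gamma)$ for $\gamma\in G_m$;
- (c) the points $\ell_\gamma(s)$ for $\gamma\in G_m$ and $s=2,\dots,\lambda+1$.

For $u\in\mathcal H$, let $\varepsilon=\max_A|u|$ and $z_i=u(p(\mathbf e_i))$. Write $z=(z_1,\dots,z_N)$ and $\hat z=(z_0,z)$. The notation $O^*(\varepsilon)$ stands for a quantity bounded in absolute value by $\varepsilon$ times a polynomial in the input length. This polynomial depends only on $\lambda$.

**Claim 1.** *If the coordinates of $\xi$ and $t$ are bounded by a constant depending on $\lambda$, then*
$$u(p(\xi))=\hat z\cdot\xi+O^*(\varepsilon),\qquad u(x(t))=\hat z\cdot\hat q(t)+O^*(\varepsilon).$$
*If $\varepsilon=0$, both identities are exact for all $\xi$ and $t$.*

Let $\pi(h)=\prod_{j=1}^{\lambda-1}(h-j)$. Division by $\pi$ gives
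$$u(0,1,h,\xi)=\pi(h)B(h,\xi)+\sum_{j=1}^{\lambda-1}\Lambda_j(h)\,u(0,1,j,\xi),$$
where $B$ is affine and the $\Lambda_j$ are the Lagrange polynomials of the nodes $1,\dots,\lambda-1$. By (a) and (1), $u(p(\xi))=\pi(0)B(0,\xi)+O^*(\varepsilon)$. The affine function $\pi(0)B(0,\cdot)$ is therefore $z_i+O^*(\varepsilon)$ at $\mathbf e_i$. By (b), it is $O^*(\varepsilon)$ at $0$ and at each $\mathbf e'_\gamma$. This proves the first identity.

The $(\lambda+1)$-st finite difference of $u\circ\ell_\gamma$ is zero. By (c),
$$u(x(\gamma))=(\lambda+1)\,u(\ell_\gamma(1))+O^*(\varepsilon)=\hat z\cdot\hat q(\gamma)+O^*(\varepsilon).$$
Applying (1) to $u(x(t))-\hat z\cdot\hat q(t)$ proves the second identity. When $\varepsilon=0$, all error terms vanish at every point.

**Claim 2.** *Every $\hat z\in\mathbb R^{N+1}$ arises from some $u_{\hat z}\in\mathcal H$ that vanishes on $A$.*

Start with
$$u^\circ=\hat z\cdot\hat q(t)-\sigma\,\hat z\cdot\hat q(0)+\frac{\pi(h)}{\pi(0)}\,\hat z\cdot\xi .$$
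This polynomial vanishes on (a) and (b), and equals $z_i$ at $p(\mathbf e_i)$. The polynomial
$$\hat z\cdot\hat q(\gamma)\prod_{j=2}^{\lambda+1}(1-s/j)\;-\;u^\circ(\ell_\gamma(s))$$
vanishes at $s=0$ and $s=1$. It therefore equals $s(1-s)d_\gamma(s)$ with $\deg d_\gamma\le\lambda-2$. Set
$$u_{\hat z}=u^\circ+\sum_\gamma\xi'_\gamma(1-\sigma)\,d_\gamma(\sigma).$$
The added sum has degree at most $\lambda$ and vanishes where $\sigma=1$. On $\ell_\gamma(s)$ it equals $s(1-s)d_\gamma(s)$, so $u_{\hat z}$ also vanishes on (c). This proves the claim.

**The candidate model.** Let $f$ be the orthogonal projection of $1+u_{\mathbf e_0}$ onto the span of the $\phi(a)$, $a\in A$, and the $\phi(p(\mathbf e_i))$, $0\le i\le N$. Projection preserves the values at these points. Claim 1, applied to $f-1$, gives
$$f=1\text{ on }A,\qquad f(p(\xi))=1+\xi_0,\qquad f(x(t))=\|t\|^2 .$$
By solving a rational linear system, write $f=\sum_{a\in A}\beta_a\phi(a)+\sum_{i=0}^N\theta_i\phi(p(\mathbf e_i))$. Set $C=1+\sum_a|\beta_a|+\sum_{i}|\theta_i|$ and $\theta=(\theta_1,\dots,\theta_N)$.

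**The dataset.** For an integer $W$ chosen below, take

- $W$ positive pins at every anchor, and $W$ negative pins at $p(-2\mathbf e_0)$;
- one positive pin at each $p(b_j)$;
- one negative example at $p(-\theta/C)$;
- the positive example $x(t)$, with $t$ missing.

The value of $f$ at each pin equals the sign of that pin. Put $E=\sum_{a\in A}|u(a)|+|u(p(-2\mathbf e_0))|$. Then $\varepsilon\le E$, and Claim 1 gives $z_0=O^*(E)$. The single negative example has margin $-1$, and its contribution cancels the regularizer:
$$\langle f,u\rangle/C+u(p(-\theta/C))=O^*(E).$$
For $\|t\|<1$, the incomplete example violates the margin. Hence
$$D(u)=WE+O^*(E)+\sum_j|z\cdot b_j|-z\cdot q(t). \tag{4}$$
For $\|t\|\ge1$, the term $-z\cdot q(t)$ is replaced by a nonnegative one. The polynomial hidden in (4) does not depend on $W$, and we choose $W$ to exceed it. The dataset then has polynomial size.

With this choice, $f$ is optimal whenever $\|t\|\ge1$, so no other model can be certain. If (3) holds, (4) is nonnegative and $f$ is certain. If (3) fails at $(z,t)$, the direction $u_{(0,z)}$ has $E=0$ and $D<0$ on that repair. ∎

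*Remark.* The dual program in Section 6 of [1] corresponds to an unregularized constant term. Lemma 4.2 also holds in that setting. Choose $f$ to minimize the regularizer subject to the same values on $A$ and at the $p(\mathbf e_i)$, and obtain $\beta,\theta$ by expanding the gradient of the regularizer at $f$. Two optima can then differ only by a constant, and the pins rule this out when $\|t\|\ge1$.

### 4.2 Checking Certain Models with One Missing Value

We begin with the upper bound.

**Lemma 4.3.** *Checking for a certain model is in coNP if there is one missing value, or if $\lambda=2$ and there is one incomplete example.*

*Proof.* Let $(x(t),y)$ be the incomplete example, and compute the optimum $f$ for $t=0$. Let $D_0$ be $D$ without the term of this example. Put $M(t)=yf(x(t))$ and $E_t(u)=D_0(u)-yu(x(t))$. Then $D$ equals $D_0$, $E_t$ or $\max(D_0,E_t)$ according as $M(t)>1$, $M(t)<1$ or $M(t)=1$.

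Restrict the coefficients of $u$ to $[-1,1]$. Cut this cube by the hyperplanes $u(x_i)=0$ of the complete examples, and then cut each cell by $D_0=0$. Both $D_0$ and $E_t$ are linear on each resulting polytope. The vertices have polynomial bit length and do not depend on $t$.

The model $f$ fails to be certain if and only if some vertices $u,u'$ and some $t$ satisfy one of the following:

1. $M(t)>1$ and $D_0(u')<0$.
2. $M(t)<1$ and $E_t(u)<0$.
3. $M(t)=1$, $E_t(u)<0$, $D_0(u)\le0$ and $D_0(u')<0$.

For necessity, minimize $E_t$ and $D_0$ over a polytope that contains a descent direction. Sufficiency is immediate in the first two cases. In the third, $u+\delta u'$ is a descent direction for small $\delta>0$, because $D_0$ is sublinear.

The pair $(u,u')$ is the certificate. Given it, at most two sign conditions involve $t$, and (T3) or (T4) decides them. ∎

For the lower bound we use the NP-complete problem PARTITION [7]. Given positive integers $s_1,\dots,s_\nu$ with sum $S$, it asks for a *solution* $v\in\{\pm1\}^\nu$ with $s\cdot v=0$. The next lemma adapts the geometric weights used for quadratic programs with one negative eigenvalue [8], in particular Matsui's construction [9].

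Let $\rho=1/9$. With $i\ne j$ ranging over ordered pairs, define
$$P(\mu,v)=\sum_{i\ne j}\rho^{i+j}|v_i+v_j|+\frac{|s\cdot v|}{S}+\sum_i\big(|v_i+\mu|+|v_i-\mu|\big),$$
$$a(v)=\sum_i\rho^iv_i,\qquad \kappa=2\nu+\sum_{i\ne j}\rho^{i+j}-\sum_i\rho^{2i},\qquad \eta=\frac{\rho^{2\nu}}{2S}.$$
Note that $\kappa>1$, and that $|a(v)|\le1/8$ on $[-1,1]^\nu$.

**Lemma 4.4.** *On $[-1,1]^\nu$, the function $P(1,v)-\kappa-a(v)^2$ is nonnegative. It is zero at every solution. If there is no solution, it is at least $\eta$ on the whole cube.*

*Proof.* On the cube the function equals
$$\sum_i\rho^{2i}(1-v_i^2)-2\sum_{i<j}\rho^{i+j}\big(1+v_iv_j-|v_i+v_j|\big)+\frac{|s\cdot v|}{S}.$$
Every term vanishes at a solution. Let $\delta_i=1-|v_i|$ and $\delta=\max_i\delta_i$. Then $1-v_i^2\ge\delta_i$, and
$$1+v_iv_j-|v_i+v_j|=\min_\pm(1\pm v_i)(1\pm v_j)\le2\delta_i .$$
Since $4\sum_{j>i}\rho^{j}\le\rho^i/2$, the function is at least $\frac12\rho^{2\nu}\delta+|s\cdot v|/S$. If there is no solution, rounding $v$ to a nearest sign vector gives $\delta+|s\cdot v|/S\ge1/S$, and the bound follows. ∎

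**Theorem 4.5.** *For every $\lambda\ge2$, checking for a certain model is coNP-complete on datasets with exactly one missing value. Hardness also holds when that value is confined to $[-1,1]$.*

*Proof.* Membership is Lemma 4.3. For hardness, form the instance of COVER with $m=1$, $z=(\mu,v)$, and
$$\sum_j|z\cdot b_j|=P(\mu,v),\qquad z\cdot q(t)=(\kappa+\eta-t^2)\mu+2t\,a(v).$$
If $v$ is a solution, then (3) fails at $z=(1,v)$ and $t=a(v)$.

Suppose there is no solution, and let $|t|<1$. For $\mu=1$ and $v$ in the cube, (3) follows from Lemma 4.4 and $a^2\ge2ta-t^2$.

For $\mu=1$ and $v$ outside the cube, move an outlying coordinate to the nearest point of $[-1,1]$, a distance $\Delta$ away. The last sum in $P$ drops by $2\Delta$. The remaining terms of $P-z\cdot q(t)$ grow by at most $(\frac1{36}+1+\frac29)\Delta<2\Delta$. So (3) holds for all $v$ when $\mu=1$.

Homogeneity and continuity extend (3) to $\mu\ge0$. It then holds for $\mu<0$, because $P$ is even in $\mu$ and $\kappa+\eta-t^2>0$. Lemma 4.2 completes the reduction. ∎

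### 4.3 Checking Certain Models with One Incomplete Example

**Theorem 4.6.** *With one incomplete example, checking for a certain model is coNP-complete for $\lambda=2$ and $\forall\mathbb R$-complete for every $\lambda\ge3$.*

*Proof.* Only hardness for $\lambda\ge3$ remains. We combine (T2) with Nesterov's device for turning a sum of squared quadratics into a cubic [10].

Write a given quartic form as $p(v)=(v\otimes v)^{\mathsf T}M(v\otimes v)$ with $M$ symmetric, and scale it so that $\sum|M_{ij}|\le1$. Then $3I-M$ is positive definite. Its rational $LDL^{\mathsf T}$ factorization expresses $3\|v\|^4-p(v)$ as a positive rational combination of squares. Each positive rational $i/j=ij/j^2$ is a sum of polynomially many rational squares, by the binary expansion of $ij$. So we obtain, in polynomial time, rational quadratic forms $Q_i$ with
$$3\|v\|^4-p(v)=\sum_iQ_i(v)^2.$$

Let $q(v,w)=\sum_iw_iQ_i(v)$. The maximum of $\alpha^2\beta$ on $\alpha^2+\beta^2=1$ is $2/(3\sqrt3)$. By Cauchy–Schwarz,
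$$\sup_{\|(v,w)\|<1}|q(v,w)|=\frac{2}{3\sqrt3}\max_{\|v\|=1}\sqrt{3-p(v)} .$$
This is at most $2/3$ exactly when $p\ge0$. That is condition (3) with $N=J=1$ and $b_1=2/3$, so Lemma 4.2 applies. ∎

## 5 Approximately Certain Models

### 5.1 ACMs for Kernel SVM

A multiplicative approximation of $e^*$ reveals whether $e^*=0$. Theorem 4.5 therefore limits any solution to the problem left open in [1].

**Corollary 5.1.** *Let $\lambda\ge2$. Unless P = NP, no polynomial-time algorithm approximates $e^*$ within any finite factor, even with one missing value in $[-1,1]$.*

### 5.2 ACMs for Linear SVM

By Proposition 3.1, two training runs determine $e^*$ for the linear SVM when missing values are unrestricted. A known range for a single value makes the problem hard.

**Theorem 5.2.** *For the linear SVM with exactly one missing value, confined to an interval, deciding whether an ACM exists for a given threshold is coNP-hard. This holds even if the input includes a model that meets the threshold on both edge repairs.*

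*Proof.* We reduce from PARTITION, with the notation of Lemma 4.4. We first build a sum of hinge terms that depends on a parameter $\tau\in[0,4]$, and then realize it as an SVM loss.

**The hinge sum.** Write $P(\mu,v)=\sum_j|b_j\cdot(\mu,v)|$. Use variables $\omega=(\mu,v,r,\zeta)$, and let $\mathcal K$ be the cone defined by the linear inequalities
$$\mu\ge\pm v_i,\qquad r_j\ge\pm\, b_j\cdot(\mu,v),\qquad \zeta\ge0 .$$
Let $V(\omega)$ be the sum of the violations of these inequalities. Define
$$R=\sum_jr_j-(\kappa+\eta-1)\mu+2a(v)+4\zeta,$$
$$T=1+\tau+(\tau-2)\mu-2a(v)+(3-\tau)\zeta,$$
$$F(\omega,\tau)=R_++(T-R)_++W\,V(\omega).$$

We can move any $\omega$ into $\mathcal K$ by raising $\mu$, then the $r_j$ and $\zeta$. The distance moved is at most a polynomial times $V(\omega)$. The coefficients of $R$ and $T$ are polynomially bounded. Hence, for a polynomially bounded $W$, this move does not increase $F$ for any $\tau$. It therefore suffices to prove lower bounds on $F$ over $\mathcal K$, where we use $F\ge\max(R,T)$.

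The function $F$ is convex in $\tau$ and has four further properties.

**(i)** *$F(0,\tau)=1+\tau$, and $F(\omega_4,4)=4$ for $\omega_4=(0,0,0,1)$.* This follows by substitution.

**(ii)** *$F(\omega,3)\ge4$ for all $\omega$.* On $\mathcal K$ we have $|a(v)|\le\mu/8$, so $T=4+\mu-2a(v)\ge4$.

**(iii)** *$F(\omega,\tau)\ge\tau$ for all $\omega$, provided that $\tau\in\{0,4\}$ or there is no solution.* Expanding gives
$$R+\tau T-\tau(1+\tau)=\sum_jr_j-(\kappa+\eta)\mu+(\tau-1)^2\mu-2(\tau-1)a(v)+(4-\tau)(1+\tau)\zeta .$$
Let $\omega\in\mathcal K$. If $\mu=0$, then $v=0$ and the right side is nonnegative. Otherwise put $\bar v=v/\mu\in[-1,1]^\nu$. The right side is then at least
$$\mu\Big[P(1,\bar v)-\kappa-a(\bar v)^2-\eta+\big(\tau-1-a(\bar v)\big)^2\Big].$$
By Lemma 4.4, this is nonnegative if there is no solution. It is also nonnegative for $\tau\in\{0,4\}$, where the last square is at least $(7/8)^2>\eta$. In both cases, $\max(R,T)\ge(R+\tau T)/(1+\tau)\ge\tau$.

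**(iv)** *If $v$ is a solution, then $F(\omega_*,\tau_*)\le\tau_*-\eta/3$ for $\tau_*=1+a(v)$ and some $\omega_*$.* Take
$$\omega_*=\mu\,\big(1,\ v,\ (|b_j\cdot(1,v)|)_j,\ 0\big),\qquad \mu=\frac{1+\tau_*}{\tau_*^2+\tau_*-\eta}\le2 .$$
Then $\omega_*\in\mathcal K$, $R=\mu(\tau_*^2-\eta)$ and $T=1+\tau_*-\mu\tau_*$. Both $R$ and $T$ equal $\tau_*-\eta/(\tau_*^2+\tau_*-\eta)$, which is positive. Since $7/8\le\tau_*\le9/8$, the denominator is below 3.

**The dataset.** The coefficient of $\tau$ in $T-R$ is $\beta=1+\mu-\zeta$. Change coordinates from $\omega$ to $w'=(\mu,v,r,\beta)$. Then
$$F=\sum_i(c_i+h_i\cdot w')_+ ,$$
where the constants $c_i$ are polynomially bounded and independent of $\tau$. Exactly one entry of one vector $h_i$ depends on $\tau$, and it equals $\tau+1$.

Add a weight $w_0$, and let $w=(w_0,w')$. For each $i$, create the positive example $(1-c_i,\,-h_i)$. The single missing value is the entry $-(\tau+1)\in[-5,-1]$. When $w_0=1$, the hinge losses of these examples sum to $F$.

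Place $W'=\lceil\sum_i|1-c_i|\rceil$ positive pins at $(1,0)$. Each pin has total hinge loss at least $2+|w_0-1|$, with equality at $w_0=1$. Thus $\tilde L=L/C-2W'$ satisfies
$$\tilde L(w,\tau)\ge F(\omega,\tau)\ \text{ for all }w,\qquad \tilde L(w,\tau)=F(\omega,\tau)+\frac{\|w\|^2}{2C}\ \text{ if }w_0=1 .$$
The models with $w_0=1$ that correspond to $0$, $\omega_4$ and any possible $\omega_*$ have norms bounded by a known polynomial. Choose $C$ so that $\|w\|^2/(2C)\le\eta/48$ for all of them, and set $e=C(1+\eta/24)$.

**Correctness.** By (i) and (iii), the model corresponding to $\omega=0$ has regret at most $C(1+\eta/48)\le e$ on both edge repairs. If there is no solution, this bound holds for every $\tau$, so the model is an ACM.

Suppose there is a solution. Let $\vartheta=1/(4-\tau_*)\ge1/4$, so that $\vartheta\tau_*+4(1-\vartheta)=3$. For every model $w$, convexity in $\tau$ and (ii) give
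$$\vartheta\tilde L(w,\tau_*)+(1-\vartheta)\tilde L(w,4)\ge F(\omega,3)\ge4 .$$
By (i) and (iv), the same weighted average of the two minima of $\tilde L$ is at most $3-\eta/12+\eta/48$. So on one of these two repairs, $w$ has regret at least $C(1+\eta/16)>e$. No ACM exists. ∎

The instances with a solution show, without any complexity assumption, that the worst repair need not be an edge repair. The edge-repair theorem in Section 8.2 of [1] thus fails for general intervals. Its proof there assumes that the intervals are sufficiently wide.

*Remark.* Both one-value reductions start from PARTITION, so they prove weak hardness and use numbers with polynomially many bits. For linear ACMs, coarse approximation is easy. Every relevant model has norm at most $2\sqrt{Cn}$, and the loss is $C\|w\|$-Lipschitz in the missing value. One convex program over a grid of repairs therefore gives $e^*$ within additive error $\delta$. The time is polynomial in the input length, $C$, the interval length and $1/\delta$. The proof of Theorem 5.2 shows that $C$ cannot be replaced by $\log C$ in this bound unless P = NP.

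## 6 Related Work

**Learning over incomplete data.** Certain predictions have been studied for nearest neighbor classifiers [11, 12]. The closest earlier lower bound is in the follow-up [2] to [1]. It states that deciding whether an example belongs to a minimal repair is NP-hard for the linear SVM, and it approaches that problem by enumerating edge repairs. Our bounds concern the existence of the model itself, and they need only one missing value. Zhu et al. [13] over-approximate the possible ridge regression models, and Li [14] bounds retraining regret under feature intervals. Our results leave room for such one-sided certificates, including the sufficient conditions of [1].

**Containment and parametric optimization.** Zonotope containment is coNP-complete [15]. That one nonconvex direction can cause NP-hardness is due to Pardalos and Vavasis [8] and Matsui [9]. Boveroux et al. [16] prove hardness for linear programs with one scalar parameter in the constraint matrix, and show that the value function is quasi-convex when the parameter affects only one column. In our reductions, the parameter occupies a single entry of the data. The new steps are Lemma 4.2, which expresses containment through point evaluations of polynomials, and the regret construction of Theorem 5.2.

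**The theory of the reals.** Bläser, Dutta and Jindal [4] supply the $\forall\mathbb R$-complete problem from which we reduce. Majumdar [17] proves a related hardness result for quartic forms on the sphere.

## 7 Conclusion

A single missing value makes it intractable to decide whether imputation is needed, for certain models under every nonlinear polynomial kernel and for ACMs under the linear SVM with a bounded range. On regular data, certain models can be checked efficiently up to degree three and, unless P = NP, no further in general. One entry of Table 1 is not tight. For the quadratic kernel with many incomplete examples, we do not know whether the problem lies in coNP.
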